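# One Conflict Is Enough—NEXPTIME-Completeness of Bounded Discrete-Time STL with Two Literal Occurrences and Binary Time Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The STLSat tableau for Signal Temporal Logic (STL) decides whether it can skip time steps by inspecting pairs of atom occurrences that may conflict. A formula with no such pair can be decided in polynomial time. We ask how many pairs it takes to make satisfiability hard, and we show that **one** is enough.

For bounded discrete-time STL with time bounds written in binary, satisfiability is **NEXPTIME-complete** for formulas built from one occurrence of $p$, one occurrence of $\neg p$, one conjunction, and a fixed arrangement of *eventually* and *always* operators. Only the time bounds vary, and all intervals but one start at 0. If the outermost operator is made unbounded, the problem is **EXPSPACE-complete**.

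It follows, without any complexity assumption, that every sound and complete tableau with polynomial-time checkable branches needs accepting branches of size $2^{|\varphi|^{\Omega(1)}}$ on infinitely many bounded single-conflict formulas.

## 1 Introduction

Signal Temporal Logic (STL) [3] is a standard language for requirements on cyber-physical systems, and a satisfiability checker tells an engineer whether such requirements can be met together. Time bounds are often large, so a practical checker must avoid visiting every instant.

The tableau of Zamponi, Lammel, Bartocci and Chiari [1] does so with a JUMP rule. In its optimized form, the guards of this rule look only at *conflicting pairs*: two opposite occurrences of a Boolean variable, or two occurrences of real constraints that share a variable. Two cases stand out.

**No conflict.** All satisfiable literals can be made true together, at all times. Satisfiability is then decided by evaluating the formula on one constant signal.

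**One conflict.** Two occurrences compete, and the only decision at each instant is which of them to serve. One might hope for an exact jump rule here, and then for algorithms whose cost grows gradually with the number of conflicts.

**Example.** A pump, which is on when $p$ holds, must start a three-tick burst at least once in every six ticks. Each burst must be matched by a three-tick pause $N$ ticks later:
$$\varphi_N:=\mathsf G_{[0,1000]}\,\mathsf F_{[0,5]}\,\mathsf G_{[0,2]}\bigl(p\land \mathsf F_{[N,N]}\neg p\bigr).$$
Bursts and pauses form two disjoint sets, each with runs of length at least 3 and gaps of length at most 3. They must therefore alternate with period 6. For $N\le 100$, the formula is satisfiable exactly when $N\equiv3\pmod 6$.

In this example a little arithmetic replaces the whole tableau. We show that such shortcuts do not exist in general. Consider the formulas
$$\mathsf G_{[0,c_0]}\mathsf F_{[0,c_1]}\mathsf G_{[0,c_2]}\cdots\mathsf F_{[0,c_{2m-1}]}\mathsf G_{[0,c_{2m}]}\Bigl(\mathsf F_{[0,d_1]}\mathsf G_{[0,d_2]}\,p\;\land\;\mathsf F_{[d_3,d_4]}\mathsf G_{[0,d_2]}\,\neg p\Bigr).\tag{$\star$}$$
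Such a formula has no room to list tiles or machine transitions. Our reduction stores them in the digits of the time bounds instead. It makes the constraints so tight that any sufficiently long model must contain a legal computation.

We prove the following, over discrete time and with bounds in binary:

1. for some fixed $m$, satisfiability of $(\star)$ is NEXPTIME-complete (Theorem 6);
2. for some fixed $m$ and with $c_0=\infty$, it is EXPSPACE-complete (Theorem 7);
3. no sound and complete set of polynomial-time checkable jump rules gives short accepting branches for all satisfiable bounded single-conflict formulas (Corollary 8).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 presents the reduction and the main theorems. Section 5 derives consequences, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related Work

**Complexity of metric logics.** Discrete-time metric temporal logic is EXPSPACE-complete [6]. The closest results to ours concern bounded operators. Li, Vardi and Rozier [4] proved that Mission-time LTL is NEXPTIME-complete, and PSPACE-complete when all intervals start at 0. Pandya and Shah [5] proved NEXPTIME-completeness for a bounded unary fragment of metric interval logic. We obtain the NEXPTIME and EXPSPACE lower bounds with two atom occurrences, which is the least possible number.

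**Syntactic restrictions.** Hardness often survives a restriction to one *variable*, as Demri and Schnoebelen [8] showed for LTL. Such encodings mention the variable many times and create many conflicting pairs. We know of no earlier hardness result for a single pair.

**Tableau-based approaches.** The tree-shaped STL tableau is due to Melani, Bartocci and Chiari [2]. Its jump rule was corrected in [1], whose shared-variable optimization is the source of our notion of conflict. Tableaux for continuous time are studied in [13]. Our results do not address that semantics.

**Tilings with fixed rules.** Gottesman and Irani [9] showed that tiling is NEXPTIME-complete for a fixed tile set, with the grid size as the only input. Lemma 4 adapts their approach to a spiral. The ideas of forcing boundaries by parity and of having a machine measure the grid come from their work.

**Morphology and thickness.** The operator chains of Section 4.1 are the alternating sequential filters of mathematical morphology [10]. The spacing condition that they express resembles Newhouse's thickness condition for Cantor sets [11]. We also use two standard devices: positional coding, as in subset-sum reductions, and complementary slackness.

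## 3 Background

**Signal Temporal Logic.** We use the semantics of [1]. Our formulas need only one Boolean signal $p$, Boolean connectives, and the operators
$$
\begin{aligned}
(w,t)\models\mathsf F_{[a,b]}\varphi&\iff (w,t')\models\varphi\text{ for some integer }t'\in[t+a,t+b],\\
(w,t)\models\mathsf G_{[a,b]}\varphi&\iff (w,t')\models\varphi\text{ for all integers }t'\in[t+a,t+b].
\end{aligned}
$$
Bounds are written in binary, and $|\varphi|$ is the bit length of $\varphi$. The operators look only forward, so we may take signals on $\mathbb Z$ and translate them without affecting satisfiability.

**Intervals and sequences.** All intervals consist of integers. The *length* of an interval is its number of points. The *distance* between two disjoint intervals is the number of points strictly between them. A *hole* of a set is a maximal interval in its complement. A *step* of a nondecreasing function is a maximal interval on which it is constant, and such functions are given by listing their steps and values.

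For constraints on sequences, a *solution of length $\ell$* is defined on $\ell$ consecutive indices. It must satisfy every constraint whose indices all lie in that range.

## 4 Single-Conflict Formulas

The reduction passes through three intermediate problems: window systems, balance systems and spirals. We present them starting from the formula. In each of Lemmas 2, 3 and 5, part (a) builds a solution on all of $\mathbb Z$, and part (b) decodes a long finite solution.

### 4.1 Spacing of Holes

Let $h:[1,\bar b]\to\mathbb Z_{>0}$ be nondecreasing. Two disjoint intervals $I,I'$ of length at most $\bar b$ are *well spaced* if their distance is at least $h(\min(|I|,|I'|))$.

Suppose that $h$ has the value $\alpha_i$ on its $i$-th step $(\beta_{i-1},\beta_i]$, where $0=\beta_0<\dots<\beta_m=\bar b$. For a formula $\psi$, put $\psi_0=\psi$ and
$$\psi_i=\mathsf G_{[0,\beta_i]}\mathsf F_{[0,\beta_i]}\,\mathsf F_{[0,\alpha_i-1]}\mathsf G_{[0,\alpha_i-1]}\,\psi_{i-1},\qquad M_h\psi=\psi_m .$$

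**Lemma 1.** *Fix a signal, and let $S\subseteq\mathbb Z$ be the set of instants at which $\psi$ holds.*

*(a) If the holes of $S$ have length at most $\bar b$ and are pairwise well spaced, then $M_h\psi$ holds everywhere.*

*(b) If $M_h\psi$ holds at $L+1$ consecutive instants, then some interval $J$ of length $L+1$ has the following property. Every interval that meets $J$ and avoids $S$ has length at most $\bar b$, and any two such intervals at distance at least $\bar b$ are well spaced.*

### 4.2 Window Systems

A *window system* consists of positive integers $n,U,V,C$ and a nondecreasing function $\eta:[0,V]\to\mathbb N$. Its unknowns are integers $u_j\in[0,U]$ and $v_j\in[0,V]$. Define the window sums
$$\Lambda_j=\sum_{i=j-n+1}^{j}(v_{i-1}+u_i),\qquad \Lambda'_j=\sum_{i=j-n+1}^{j}(u_i+v_i).$$
The constraints are:

- **(W1)** if $u_j,u_{j'}\ne0$ and $j\neq j'$, then $|j-j'|\ge4$;
- **(W2)** $\eta(v_j)\le\Lambda_j$;
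- **(W3)** $\eta(v_j)\le C-\Lambda'_j$.

We represent $u_j$ and $v_j$ by runs of $\neg p$ and of $p$, of lengths $D+u_j$ and $D+v_j$ for a large $D$. Let $K=U+V+C+\eta(V)+4$. Choose $E\in\{V+2,V+3\}$ so that $W=(C+1-E)/2$ is an integer, and put $D=20nK$ and $N=2nD+W$. Define
$$\psi=\mathsf F_{[0,2D-1-E]}\mathsf G_{[0,D-1]}\,p\;\land\;\mathsf F_{[N,N+2D-2]}\mathsf G_{[0,D-1]}\,\neg p,$$
$$h(b)=\begin{cases}D-W-E+\eta(b-1)&\text{if }1\le b\le V+1,\\ 3D/2&\text{if }V+1<b\le E,\\ 7D&\text{if }E<b\le \bar b:=E+U.\end{cases}$$
Each run produces one short hole in the truth set of $\psi$. The offset $N$ places the holes of distant runs next to each other, so their distances measure window sums.

**Lemma 2.** *(a) If the window system has a solution on $\mathbb Z$, then $\mathsf G_{[0,\infty)}M_h\psi$ is satisfiable.*

*(b) If $\mathsf G_{[0,L]}M_h\psi$ is satisfiable for $L=N+4(\ell+n+1)D$, then the window system has a solution of length $\ell$.*

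### 4.3 Balance Systems

A *balance system* consists of integers $k\ge2$ and $R\ge1$, and nonempty sets $\Sigma_s,\Sigma_r,\Sigma_z\subseteq[-R,R]$, where the elements of $\Sigma_s$ are even. Its unknowns are integer sequences $x,s,r,q,z$.

We write $\hat s_t$ for the least element of $\Sigma_s$ that is at least $s_t$, and we require it to exist. The same applies to $\hat r_t$ and $\hat z_t$. With the shift operators $(Yf)_t=f_{t-k}$ and $(Zf)_t=f_{t-k-1}$, the constraints are:

- **(B1)** $2Z(x+r+q+z)-2x\ge\hat s$;
- **(B2)** $(1-Y)x+Ys\ge2\hat r$;
- **(B3)** $(1-Y)(x+r)+q\ge2\hat z$;
- **(B4)** $q\le0$.

An index $t$ is *tight* if all four hold with equality at $t$ and $(s_t,r_t,z_t)=(\hat s_t,\hat r_t,\hat z_t)$. A solution is *$\Gamma$-bounded* if all of $s_t$, $r_t$, $q_t$, $z_t$ and $x_t-x_{t-1}$ lie in $[-\Gamma,\Gamma]$.

We associate a window system with each balance system. Put
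$$n=4k+1,\qquad B=30nR,\qquad \Pi=B+B^2+\dots+B^5,$$
$$U=B^5+5R,\qquad C=2k\Pi+2B^5+B^4 .$$
Table 1 lists the *admissible values*, and $V$ is the largest of them. Any other $v\in[0,V]$ receives the rank and the $\eta$-value of the next admissible value above it.

*Table 1: Admissible values.*

| Rank | Value $v$ | $\eta(v)$ |
|---|---|---|
| 1 | $B+\sigma$, for $\sigma\in\Sigma_z$ | $k\Pi+B^2+2\sigma$ |
| 2 | $B^2$ | $k\Pi+B^3-B/2$ |
| 3 | $B^3+\sigma$, for $\sigma\in\Sigma_r$ | $k\Pi+B^4+2\sigma$ |
| 4 | $B^4+\sigma$, for $\sigma\in\Sigma_s$ | $k\Pi+B^5+\sigma/2$ |

The function $\eta$ is nondecreasing, and its number of steps does not depend on $k$. An entry of a given rank needs a surplus of higher rank in its window. This will force the ranks to repeat as $4,3,2,1$, so that a single function $\eta$ can play several roles.

**Lemma 3.** *(a) If the balance system has an everywhere tight solution on $\mathbb Z$ with all values in $[-R,R]$, then the window system has a solution on $\mathbb Z$.*

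*(b) If the window system has a solution of length $\ell$, then the balance system has a $2B^5$-bounded solution of length $\ell/4-O(n)$.*

Here, and in the proofs of Lemmas 3 and 5, the constants in $O(\cdot)$ are absolute.

### 4.4 Spirals

A *tile system* is a finite set $\Theta$ with relations $\mathcal H,\mathcal V\subseteq\Theta^2$. A *$k$-spiral* is a sequence of tiles with $(\theta_{t-1},\theta_t)\in\mathcal H$ and $(\theta_{t-k},\theta_t)\in\mathcal V$. No initial tile is prescribed.

**Lemma 4.** *For each of the classes NEXPTIME and EXPSPACE, there are a complete language $\mathcal L$, a tile system, and a polynomial-time map from words $\xi$ to binary integers $k\ge|\xi|$ with $k\equiv2\pmod{10}$, such that for all sufficiently long $\xi$:*

*(a) if $\xi\in\mathcal L$, there is a $k$-spiral on $\mathbb Z$;*

*(b) if $\xi\notin\mathcal L$, the lengths of $k$-spirals are bounded, and in the NEXPTIME case they are less than $10k^3$.*

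Fix either tile system. A *letter* is an element of $\Delta=\mathbb Z_{10}\times\Theta^3$, and its first component is its *residue*. Define two relations on letters:
$$
\begin{aligned}
(i,\theta_1,\theta_2,\theta_3)&\uparrow(i+2,\theta_0,\theta_1,\theta_2)&&\text{if }(\theta_1,\theta_0)\in\mathcal V,\\
(i,\theta,\cdot,\cdot)&\rightsquigarrow(i+5,\cdot,\cdot,\theta')&&\text{if }(\theta,\theta')\in\mathcal H .
\end{aligned}
$$
A *patch* consists of six letters with $a_2\uparrow a_1\uparrow a_0$, $\;b_2\uparrow b_1\uparrow b_0$, and $b_i\rightsquigarrow a_i$ for $i=0,1,2$. Patches exist by Lemma 4(a).

We identify the letters with the numbers $100,100^2,\dots,100^{|\Delta|}$ and put $R=20\cdot100^{|\Delta|}$. Letting the patch vary, define
$$
\begin{aligned}
\Sigma_r&=\{a_0-3a_1+3b_0-b_1\},\\
\Sigma_s&=\{-4a_1+9b_0-6b_1+b_2\},\\
\Sigma_z&=\{\tfrac32(a_0-2a_1+a_2)\}.
\end{aligned}
$$

**Lemma 5.** *Let $k\equiv2\pmod{10}$ and $k\ge32R$, and consider the balance system with these sets.*

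*(a) If there is a $k$-spiral on $\mathbb Z$, there is an everywhere tight solution on $\mathbb Z$ with all values in $[-R,R]$.*

*(b) There is an absolute constant $c$ such that, for $\Gamma\ge R$ and $\ell\ge k$, every $\Gamma$-bounded solution of length at least $ck\Gamma\ell$ yields a $k$-spiral of length $\ell$.*

Part (b) is the core of the reduction. The number of indices that are not tight turns out to be bounded independently of the length of the solution. On a tight stretch, the digits of the unknowns must form overlapping patches.

### 4.5 Main Results

**Theorem 6 (Bounded case).** *There is a constant $m$ such that discrete-time satisfiability of the formulas $(\star)$, with finite bounds written in binary, is NEXPTIME-complete under polynomial-time many-one reductions.*

**Theorem 7 (One unbounded operator).** *There is a constant $m$ such that the same problem with $c_0=\infty$ is EXPSPACE-complete.*

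Two features of $(\star)$ cannot be reduced further. With a single literal occurrence there is no conflict, so the problem is in P. If the last nonzero lower bound $d_3$ is also set to 0, one counter per operator suffices and the problem is in PSPACE (cf. [4, 7]).

## 5 Consequences for Satisfiability Checkers

A *certificate system* is a polynomial-time predicate $A(\varphi,\pi)$ such that a bounded single-conflict formula $\varphi$ is satisfiable exactly when $A(\varphi,\pi)$ holds for some $\pi$. The accepting branches of a sound and complete tableau form such a system, provided that they can be checked in polynomial time. This covers rules that skip periodic behavior or compress the witness signal, as long as they meet that condition.

**Corollary 8.** *There is $\epsilon>0$ such that, in every certificate system, infinitely many satisfiable formulas of Theorem 6 have no certificate of size at most $2^{|\varphi|^{\epsilon}}$.*

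Negating $(\star)$ gives a chain of unary operators applied to one implication,
$$\mathsf F_{[0,d_1]}\mathsf G_{[0,d_2]}\,p\;\rightarrow\;\mathsf G_{[d_3,d_4]}\mathsf F_{[0,d_2]}\,p .$$
By Theorem 6, deciding whether a bounded requirement of this form is valid is coNEXPTIME-complete. Validity is the simplest case of the redundancy check in [1].

## 6 Conclusions

With binary time bounds, satisfiability of bounded discrete-time STL goes from polynomial time to NEXPTIME-hardness between zero conflicting pairs and one. Fixing the number of temporal operators as well does not restore tractability.

The constant $m$ in our construction is large, and we have not tried to reduce it. The results therefore leave room for exact jump rules on shallow single-conflict formulas. The least nesting depth at which hardness appears remains open, as does the continuous-time case.

## Appendix A: Theorem Proofs

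### Proof of Lemma 1

Up to a translation, $\mathsf F_{[0,\alpha-1]}\mathsf G_{[0,\alpha-1]}$ deletes from a truth set all maximal intervals shorter than $\alpha$. Likewise, $\mathsf G_{[0,\beta]}\mathsf F_{[0,\beta]}$ fills all holes of length at most $\beta$. Put $S_0=S$, and obtain $S_i$ from $S_{i-1}$ by deleting with $\alpha_i$ and then filling with $\beta_i$. The truth set of $M_h\psi$ is a translate of $S_m$.

(a) We show by induction that the holes of $S_i$ are the holes of $S$ longer than $\beta_i$. Every finite maximal interval of $S_{i-1}$ lies between two holes longer than $\beta_{i-1}$, so its length is at least $\alpha_i$. Stage $i$ therefore deletes nothing and only fills holes. Hence $S_m=\mathbb Z$.

(b) Take $J\subseteq S_m$. An interval longer than $\bar b$ that is absent at some stage is never filled, so it cannot meet $J$. This proves the length bound.

Now let $I,I'$ be as in the statement, with $\min(|I|,|I'|)\in(\beta_{i-1},\beta_i]$. Both avoid $S_{i-1}$. If their distance were less than $\alpha_i$, stage $i$ would delete everything between them. This would create an absent interval that is longer than $\bar b$ and meets $J$, which is impossible. ∎

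### Proof of Lemma 2

Consider integers $c_i$ with $c_{i+1}-c_i=D+g_i$ and $g_i\ge0$, and write $u_j=g_{2j}$ and $v_j=g_{2j+1}$. Define intervals $I_i$ as follows:

- for even $i$, $I_i$ starts at $c_i-D+1$ and has length $g_i+E$;
- for odd $i$, $I_i$ starts at $c_i-D+1-N$ and has length $g_i+1$.

Suppose that all the $g_i$ involved are at most $K$. Subtracting endpoints shows that $I_{2(j-n)}$, $I_{2j+1}$ and $I_{2(j-n+1)}$ occur in this order, at successive distances
$$D-W-E+\Lambda_j\qquad\text{and}\qquad D+W-1-\Lambda'_j.\tag{1}$$
Both distances lie in $[0.8D,1.2D]$, because $(2n+2)K\le D/5$. If $v_j\le V$, then $I_{2j+1}$ is the shortest of the three intervals. Since $C=2W+E-1$, these two pairs are then well spaced exactly when (W2) and (W3) hold at $j$.

For $j<j'$, the distance between $I_{2j}$ and $I_{2j'}$ is
$$2(j'-j)D-E+\sum_{2j<i<2j'}g_i.\tag{2}$$
It exceeds $D$, and it is at least $7D$ exactly when $j'-j\ge4$.

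(a) Given a solution, let $p$ be false on $[c_i,c_{i+1})$ for even $i$ and true there for odd $i$. For even $i$, the formula $\mathsf G_{[0,D-1]}p$ fails on $[c_i-D+1,c_{i+1}-1]$, and it fails nowhere else. Hence the first conjunct of $\psi$ fails exactly on the $I_i$ with $i$ even. In the same way, the second conjunct fails exactly on the $I_i$ with $i$ odd.

By (1), the $I_i$ are the holes of $S$, and consecutive holes are well spaced. Any other two holes are at distance at least $1.6D$, which suffices unless both are longer than $E$. In that case they come from nonzero $u_j$ and $u_{j'}$, and (W1) and (2) give distance at least $7D$. Lemma 1(a) now applies.

(b) Call a maximal constant run of the signal *long* if its length is at least $D$. Outside the finite horizon of the formula, modify the signal so that long runs of both values recur in both directions. Let the $c_i$ be the starting points of the long runs whose value differs from that of the preceding long run. Number them so that $p$ is false at $c_i$ for even $i$.

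Then $g_i\ge0$, and $[c_i,c_{i+1})$ meets no long run of the opposite value. As in (a), $\psi$ fails throughout each $I_i$.

Translate time so that the interval of Lemma 1(b) is $J=[0,L]$. Let $i_0$ be the last index with $c_{i_0}\le N+2D$. For $i\ge i_0$, the last point of $I_i$ is at least $c_{i+1}-2D+1-N>0$, and its first point is at most $c_i$. Thus $I_i$ meets $J$ whenever $c_i\le L$. In that case $|I_i|\le\bar b\le K$, and so $c_{i+1}\le c_i+2D$.

By induction, $2(\ell+n)+2$ consecutive intervals meet $J$. They provide $\ell+n$ pairs $(u_j,v_j)$ with $u_j\le U$ and $v_j\le K$. We keep the last $\ell$ pairs.

The distances (1) and (2) exceed $\bar b$, so the corresponding intervals are well spaced. The distances (1) are below $3D/2$, and the even intervals are longer than $V+1$. Hence $v_j\le V$. Now (1) gives (W2) and (W3), and (2) gives (W1). ∎

### Proof of Lemma 3

Suppose that $u_j=0$ for $j\not\equiv0\pmod4$. Introduce new variables by
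$$(v_{4t},v_{4t+1},v_{4t+2},v_{4t+3})=(B^4+s_t,\;B^3+r_t,\;B^2+q_t,\;B+z_t),$$
$$x_t-x_{t-1}=r_{t-1}+q_{t-1}+z_{t-1}+(u_{4t}-B^5)+s_t.\tag{3}$$
Up to a constant, $t\Pi+x_t$ is the partial sum of $u_i+v_i$ through index $4t$. Therefore
$$
\begin{aligned}
\Lambda'_{4t}&=k\Pi+B^5+B^4+\bigl(x-Z(x+r+q+z)\bigr)_t,\\
\Lambda_{4t+1}&=k\Pi+B^4+\bigl((1-Y)x+Ys\bigr)_t,\\
\Lambda_{4t+3}&=k\Pi+B^2+\bigl((1-Y)(x+r)+q\bigr)_t .
\end{aligned}
$$
If $v_{4t},\dots,v_{4t+3}$ have ranks $4,3,2,1$, then Table 1 gives this correspondence:

- (W3) at $4t$ is (B1) at $t$;
- (W2) at $4t+1$ is (B2) at $t$;
- (W2) at $4t+3$ is (B3) at $t$.

Moreover, (B4) holds because $v_{4t+2}$ has rank 2.

(a) Define $u$ and $v$ by these formulas. Then (W1) and the three constraints just listed hold. Each nonzero entry is within $5R$ of its nominal power of $B$, so each window sum is within $10nR=B/3$ of its nominal value. Hence
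$$\Lambda_{4t}\ge k\Pi+B^5+\tfrac23B\ge\eta(v_{4t}),\qquad \Lambda_{4t+2}\ge k\Pi+B^3-\tfrac13B\ge\eta(v_{4t+2}).$$
For $j\not\equiv0\pmod 4$ we have $\Lambda'_j+\eta(v_j)\le2k\Pi+B^4+B^3+B\le C$. These are all the remaining constraints.

(b) We show that the pattern of ranks is forced. Give every nonzero $u_j$ rank 5. Let $\nu_e(j)\le n$ be the number of terms of rank $e$ in $\Lambda_j$. Then $\Lambda_j\le\sum_e\nu_e(j)B^e+B/3$.

If $v_j$ has rank $\rho$, then (W2) gives $\Lambda_j\ge k\Pi+B^{\rho+1}-B/2$. Comparing multiples of $B$, we obtain
$$\sum_{e=1}^5\nu_e(j)B^e\;\ge\;k\Pi+B^{\rho+1}.\tag{4}$$
All coefficients are below $B$, so (4) compares digits lexicographically.

*Rank 5.* By (4), $\nu_5(j)\ge k$. By (W1), $\nu_5(j)\le k+1$, with equality exactly when the nonzero $u$-terms of the window are $u_j,u_{j-4},\dots,u_{j-4k}$. Call such an index $j$ *full*.

By (4), if $v_j$ has rank 4 then $j$ is full, and if $j$ is not full then $\nu_4(j)\ge k$. So, away from the ends of the solution, an index $j$ that is not full has at least $k\ge2$ full indices in $[j-n,j-1]$. In particular, a full index occurs within $O(n)$ of the start.

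Let $j$ be full. If none of $j+1,\dots,j+4k$ were full, then $[j-1,j+4k-1]$ would contain two full indices. These would be $j-1$ and $j$, contradicting (W1). So the next full index is at most $j+4k$. Its window contains $u_j\ne0$, so it is congruent to $j$ modulo 4.

Discard $O(n)$ indices at each end and shift the numbering. We now have $u_j\neq0$ exactly when $j\equiv0$. All congruences in the rest of this proof are modulo 4.

*Ranks $e=4,3,2$, in turn.* Assume that each rank $e'$ with $e<e'\le4$ occurs exactly at the indices $j\equiv4-e'$. For $e<e'\le5$, it follows that $\nu_{e'}(j)=k+1$ if $j\equiv5-e'$, and $\nu_{e'}(j)=k$ otherwise.

If $v_j$ has rank $e$, then (4) requires $\nu_{e'}(j)=k+1$ for some $e'>e$. Hence $j\bmod4\le4-e$. The smaller residues are occupied by higher ranks, so $j\equiv4-e$.

Conversely, take $j\equiv3$. All counts of rank above $e$ equal $k$, and the right side of (4) is at least $k\Pi+B^2$. Hence $\nu_e(j)\ge k$ if $e\in\{3,4\}$, and $\nu_e(j)\ge k+1$ if $e=2$. This is exactly the number of indices congruent to $4-e$ in $[j-n,j-1]$, so all of them have rank $e$.

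Each round discards $O(n)$ further indices at the ends. The remaining residue class has rank 1. The correspondence above now gives a solution of the balance system, and (3) shows that it is $2B^5$-bounded. ∎

### Proof of Lemma 4

By padding, choose a complete binary language $\mathcal L$ that is accepted by a one-tape nondeterministic machine in time $O(2^{|\xi|})$. In the EXPSPACE case, use space $O(2^{|\xi|})$ instead.

Call $d$ a *code* of $\xi$ if $d=2^{|\xi|+4}o$, where $o$ is odd and its binary expansion is $1\xi$ followed by four bits. A number codes at most one word. If the quotient of two codes is an odd integer, then their odd parts have equally many bits, so the codes are equal. The last four bits can be chosen to give any residue modulo 5. Let $k$ be the least code of $\xi$ with $k\equiv2\pmod{10}$.

Let $\mathcal M$ be a fixed machine that starts on a blank tape of $d$ cells with marked ends. It counts the cells in binary in $O(d\log d)$ steps. It rejects unless $d$ codes a word, and otherwise it runs the acceptor of $\mathcal L$ on that word. Accepting configurations idle.

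The machine accepts only codes of words in $\mathcal L$. A code of $\xi$ is at least $4^{|\xi|}$, so for long $\xi\in\mathcal L$ there is an accepting run of fewer than $d^2$ steps. In the EXPSPACE case the bound is $\gamma^d$ steps, for a constant integer $\gamma\geq2$.

The tile system enforces four rules.

1. **Walls.** Position $t$ is a wall exactly when $t-k$ is. A parity bit changes between $t-1$ and $t$ exactly when $t$ is a wall, and it always differs between $t-k$ and $t$. So any $k$ consecutive positions contain an odd number of walls. A *line* runs from one wall to just before the next, and its *successor* is its translate by $k$.
2. **Tokens.** Each line has one forward token and one backward token. From a line to its successor, they move cyclically within the line by one cell, to the right and to the left respectively. The forward token is in the first cell of a line exactly when the backward token of the adjacent line on the left is in its last cell.
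3. **Clock.** Each line has a third token, which advances cyclically by one cell whenever the forward token is in the first cell. A *restart* occurs when both are in the first cell. For width $d$, this happens once in every $d^2$ successive lines. In the EXPSPACE case, the line holds a cyclic base-$\gamma$ counter with $d$ digits instead, and a restart occurs at zero.
4. **Computation.** Each line holds a configuration of $\mathcal M$. At a restart it is the initial configuration, and the predecessor's configuration must be accepting. Otherwise it follows from the predecessor's configuration in one step.

To express these rules by $\mathcal H$ and $\mathcal V$, let the tile at $t$ store the contents of positions $t$ and $t-k$, with $\mathcal V$ checking the copy. The conditions on a line and its predecessor are regular. The tiles also store a run of a finite automaton that checks them, restarted at each wall, and $\mathcal H$ verifies this run. The remaining conditions involve adjacent positions only.

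(a) Put the walls at the multiples of $k$. In line $i$, let the parity be $i\bmod2$. Number the cells from 0, and put the forward and backward tokens in cells $i$ and $-i-2$ modulo $k$. Run the clock, and repeat an accepting computation between restarts.

(b) Consider a spiral of length $10k^3$, or one of sufficient length in the EXPSPACE case. For adjacent lines of widths $d$ and $d'$, rule 2 identifies an event of period $d$ with an event of period $d'$. Following $2k$ successors gives $d=d'$. So all lines have one width $d$, and $k/d$ is an odd integer by rule 1.

Some chain of successors contains two restarts, so $\mathcal M$ accepts $d$. Hence $d$ is a code of a word in $\mathcal L$. Since $k/d$ is odd, $d=k$, and so $\xi\in\mathcal L$. ∎

### Proof of Lemma 5

We use two observations.

- An integer combination of letters whose coefficients have absolute sum below 100 vanishes only if the total coefficient of every letter is zero.
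- The six letters of a patch have distinct residues. The residues of the $a_i$ have one parity, and those of the $b_i$ have the other.

In particular, an element of $\Sigma_r$ determines its letters $a_0,a_1,b_0,b_1$, because their coefficients are distinct.

(a) Given a spiral, put $a_t=(t\bmod10,\theta_t,\theta_{t-k},\theta_{t-2k})$ and $b=YZa$. The values of $a$ and $b$ at $t$, $t-k$ and $t-2k$ form a patch. Define $q=0$, $x=2a-(3-Y)b$, and
$$r=(1-3Y)a+(3-Y)b,\qquad Ys=-4Ya+(3-Y)^2b,\qquad 2z=3(1-Y)^2a.\tag{5}$$
All values lie in $[-R,R]$, and $s,r,z$ take values in $\Sigma_s,\Sigma_r,\Sigma_z$.

Since $x+r=3(1-Y)a$, (B3) holds with equality. For (B2),
$$(1-Y)x+Ys=(2-6Y)a+2(3-Y)b=2r.$$
For (B1), applying $Y$ to its left side gives
$$\bigl(6(1-Y)+3(1-Y)^2+2Y(3-Y)\bigr)b-4Ya=(3-Y)^2b-4Ya=Ys.$$

(b) The argument has three steps.

*Step 1: tight indices agree vertically.* Let $t$ and $t-k$ be tight. Subtracting (B2) from (B3) gives
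$$3r_t-r_{t-k}-s_{t-k}=2z_t.\tag{6}$$
By tightness we can write
$$
\begin{aligned}
r_t&=a_0-3a_1+3b_0-b_1,& s_{t-k}&=-4a_1''+9b_0''-6b_1''+b_2'',\\
r_{t-k}&=a_0'-3a_1'+3b_0'-b_1',& 2z_t&=3(f_0-2f_1+f_2),
\end{aligned}
$$
with letters from four patches. The coefficients in (6) have absolute sum 64, so (6) holds letter by letter.

Reducing the coefficients modulo 3 shows that $\{a_0',b_2''\}=\{b_1',a_1''\}$ as multisets. Since $a_0'\ne b_1'$, we get $a_1''=a_0'$ and $b_2''=b_1'$. Substituting and dividing by 3 gives
$$(a_0-3a_1)+(3b_0-b_1)+(a_0'+a_1')+(2b_1''-3b_0''-b_0')=f_0-2f_1+f_2.\tag{7}$$

Add up the coefficients of the letters that have the parity of $a_0'$. The right side contributes 0, the third bracket contributes 2, and the fourth contributes nothing. Exactly one of the first two brackets contributes, and their sums are $-2$ and $2$. So it is the first one, and $a_0,a_1$ have the parity of $a_0'$.

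The coefficient of $a_1$ on the left of (7) is then at most $-2$, so the $f_i$ have this parity too. The letters of the other parity give
$$3b_0+2b_1''=3b_0''+b_1+b_0'.$$
Since $b_0''\ne b_1''$, we obtain $b_0''=b_0$, and then $b_1''=b_1=b_0'$.

No coefficient on the right of (7) is below $-2$, so $a_1\in\{a_0',a_1'\}$. As $b_1=b_0'$, the letters $a_1$ and $a_0'$ have the same residue, and hence $a_1=a_0'$. We have shown that
$$a_0'=a_1,\qquad b_0'=b_1,\qquad s_{t-k}=-4a_1+9b_0-6b_1+b_1',\qquad 2z_t=3(a_0-2a_1+a_1').\tag{8}$$

*Step 2: few indices are not tight.* Let the solution be indexed by $[0,T]$. For $t>k$, define
$$
\begin{aligned}
\varepsilon={}&\bigl[2Z(x+r+q+z)-2x-s\bigr]+\bigl[(1-Y)x+Ys-2r\bigr]\\
&+\bigl[(1-Y)(x+r)+q-2z\bigr]+\bigl[-3q\bigr].
\end{aligned}
$$
Each bracket is a nonnegative integer, and $\varepsilon_t=0$ exactly when $t$ is tight. Collecting terms,
$$\varepsilon=2(Z-Y)x+2(Z-1)(r+q+z)+(1-Y)(r-s).$$
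The total $\mathcal E=\sum_{t=k+1}^T\varepsilon_t$ therefore telescopes:
$$\mathcal E=2(x_0-x_T)+O(k\Gamma).\tag{9}$$

It remains to bound the drift $x_0-x_T$. For tight $t$, put $\delta_t=a_0-a_1$, using the letters of $r_t$. For other $t$, put $\delta_t=0$. Let $y=x+r-3\delta$, and note that $3|\delta_t|\le R$.

If $t$ and $t-k$ are both tight, then (8) gives $2z_t=3(\delta_t-\delta_{t-k})$, and so $y_t=y_{t-k}$ by (B3). In all cases, (B3) and (B4) give $y_t-y_{t-k}\ge-4R$. Hence, for $t>2k$,
$$y_t-y_{t-k}\ge-4R(\varepsilon_t+\varepsilon_{t-k}).$$
Summing over $t$ gives $k(x_T-x_0)+O(k^2\Gamma)\ge-8R\mathcal E$. Together with (9) and $k\ge32R$, this yields
$$\mathcal E\le\frac{16R}{k}\,\mathcal E+O(k\Gamma)\le\frac{\mathcal E}{2}+O(k\Gamma).$$
So only $O(k\Gamma)$ indices are not tight, whatever the value of $T$. For a large enough constant $c$, the solution contains $20\ell$ consecutive tight indices.

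*Step 3: tight indices agree horizontally.* On this stretch, let $a_t$ and $b_t$ denote the letters with coefficients 1 and 3 in $r_t$. Then $b_t\rightsquigarrow a_t$. Apart from the first $6k$ indices, all the equations below are available. By (8), we have $a_{t-k}\uparrow a_t$, and the three identities (5) hold.

Apply $1-Y$ to the equality (B1). Substituting $(1-Y)x=2r-Ys$ and $(1-Y)(x+r)=2z$ gives
$$2Z(3-Y)z=4r+(1-3Y)s.$$
Now apply $Y$ and substitute (5). Since $4Y+(1-3Y)(3-Y)=3(1-Y)^2$, the result is
$$(3-7Y+5Y^2-Y^3)\,YZa=(3-7Y+5Y^2-Y^3)\,b.$$
At each index, each side involves four letters with distinct residues, and the coefficients have total absolute sum 32. Comparing the letters with coefficient 3 gives $b_t=a_{t-2k-1}$.

Let $\theta_t$ be the first tile of $a_t$. The relation $\uparrow$ gives $a_t=(\cdot,\theta_t,\theta_{t-k},\theta_{t-2k})$ and $(\theta_{t-k},\theta_t)\in\mathcal V$. The relation $a_{t-2k-1}\rightsquigarrow a_t$ gives $(\theta_{t-2k-1},\theta_{t-2k})\in\mathcal H$. We obtain a spiral of length at least $20\ell-8k\ge\ell$. ∎

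### Proof of Theorems 6 and 7

In the bounded case, one can guess the signal up to the horizon of the formula and evaluate the formula on it. The horizon is at most exponential, so the problem is in NEXPTIME. In the unbounded case, the formulas belong to discrete-time metric temporal logic, which is in EXPSPACE [6].

For hardness, fix the appropriate tile system of Lemma 4. This fixes $R$, $\Sigma_s$, $\Sigma_r$ and $\Sigma_z$. We handle finitely many short words by a table, so we may assume that Lemma 4 applies to $\xi$ and that $k\ge32R$.

From $k$, construct the balance system, its window system, and the formula $M_h\psi$. All their numerical parameters are bounded by polynomials in $k$, so this takes time polynomial in $|\xi|$. The function $h$ has
$$m=|\Sigma_s|+|\Sigma_r|+|\Sigma_z|+3$$
steps, independently of $\xi$. After merging adjacent operators of the same kind, $\mathsf G_{[0,L]}M_h\psi$ has the form $(\star)$ with this $m$.

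If $\xi\in\mathcal L$, then parts (a) of Lemmas 4, 5, 3 and 2 show that $\mathsf G_{[0,\infty)}M_h\psi$ is satisfiable. Hence so is $\mathsf G_{[0,L]}M_h\psi$ for every $L$.

Conversely, parts (b) of Lemmas 2, 3 and 5 give a polynomial $L(k,\ell)$ with the following property: if $\mathsf G_{[0,L(k,\ell)]}M_h\psi$ is satisfiable, there is a $k$-spiral of length $\ell$.

For Theorem 6, we output this formula with $\ell=10k^3$. For Theorem 7, we output $\mathsf G_{[0,\infty)}M_h\psi$, whose satisfiability yields spirals of every length. In both cases, Lemma 4(b) shows that satisfiability implies $\xi\in\mathcal L$. ∎

### Proof of Corollary 8

By the nondeterministic time hierarchy theorem [12], some language lies in $\mathrm{NTIME}(2^{n^2})$ but not in $\mathrm{NTIME}(2^n)$. By Theorem 6, its instances of large length $n$ reduce to formulas of size at most $n^c$, for some constant $c$. Put $\epsilon=1/(2c)$.

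Suppose that all but finitely many satisfiable formulas of Theorem 6 had certificates of size at most $2^{|\varphi|^\epsilon}$. Guessing and checking a certificate would then accept the language in nondeterministic time $2^{O(\sqrt n)}$, a contradiction. ∎
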